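\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\IM}{\mathcal{I}_{\mathcal{M}}}
\DeclareMathOperator{\cl}{cl}

\title{Nearly Perfect Generalized Index Codes\\ and Nearly Binary Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
From a matroid of rank $k$ on $m$ elements, Thomas and Rajan constructed an index coding problem in which certain receivers know a sum of messages. They showed that it has a binary scalar linear code of the perfect length $m$ exactly when the matroid is binary. In this work we ask how long a code must be when the matroid is not binary. Messages are binary vectors of any dimension, and codes may be non-linear. Let $\gamma$ be the rank over $\F_2$ of the circuit incidence matrix and let $d=\gamma-(m-k)$. The shortest scalar code has length $m+d$. The main result is that every code has rate at least $m+\sqrt{d}/13$. Thus a code of any kind with rate $m+c$ forces a scalar linear code of length $m+O(c^2)$, whatever the size of the matroid. We also show that the optimal rate lies between $k+\gamma/2$ and $k+\gamma$, and that neither coefficient of $\gamma$ can be improved. The optimal rate is found exactly for uniform matroids and for two further classes. Finally, for each $c$ the matroids that admit a scalar code of length $m+c$ are shown to have finitely many excluded minors.
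\end{abstract}

\section{Introduction}
\label{Sec:Intro}

A source that broadcasts to several receivers can save transmissions by using what the receivers already know. The index coding problem of Birk and Kol \cite{BK} asks for the least number of transmissions when each receiver knows some of the messages and demands another. Bar-Yossef \textit{et al.} \cite{BBJK} expressed the length of the best scalar linear code as a minrank. Scalar linear codes can be very far from optimal \cite{LS}, and so can vector linear codes \cite{BKL}. A lower bound for scalar linear codes therefore says little, in general, about the optimal rate.

In a generalized index coding problem the receivers may know and demand linear combinations of the messages \cite{DSS,LDH}. The same model is studied under the name linear computation broadcast. Its optimal rate over all codes was found for two receivers by Sun and Jafar \cite{SJ} and for three receivers by Yao and Jafar \cite{YJ}.

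El Rouayheb \textit{et al.} \cite{ESG} constructed from a matroid an index coding problem whose perfect linear solutions correspond to the multi-linear representations of the matroid. A related construction appears in \cite{BKL}, and an extension to discrete polymatroids in \cite{MR}. Thomas and Rajan \cite{TR} changed the receivers that come from circuits, so that such a receiver knows only the sum of the other messages on its circuit. For a matroid $\M$ on $m$ elements, they proved that the resulting problem $\IM$ has a binary scalar linear code of length $m$ if and only if $\M$ is binary. No code has rate below $m$.

This leaves open what $\IM$ costs when $\M$ is not binary. In particular, can a vector or non-linear code come close to rate $m$ when no scalar code does? For the construction of \cite{ESG} it can, by an arbitrarily large margin (Example \ref{Eg:Uncoded}). We show that for the construction of \cite{TR} it cannot. To the best of our knowledge, the optimal rate of $\IM$ for non-binary $\M$ has not been studied before.

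Throughout the paper, messages are vectors over $\F_2$. Let $k$ be the rank of $\M$, let $\gamma$ be the rank over $\F_2$ of its circuit incidence matrix, and let $d=\gamma-(m-k)$. The paper makes the following contributions.

\begin{itemize}
\item The shortest scalar code for $\IM$, linear or not, has length $k+\gamma=m+d$ (Theorem \ref{thm:scalar}).
\item The optimal rate lies between $k+\gamma/2$ and $k+\gamma$ (Theorem \ref{thm:half}). The upper bound is attained by two classes of matroids. The exact rate for uniform matroids (Theorem \ref{thm:uniform}) shows that the coefficient $1/2$ is best possible.
\item Our main result is that a code of rate $m+c$, of any dimension and not necessarily linear, implies a scalar linear code of length at most $m+157c^2$ (Theorem \ref{thm:main}). This holds for every matroid, representable or not. We do not know whether $c^2$ can be replaced by $c$.
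\item For every integer $c\geq 0$, the matroids with $d\leq c$ form a minor-closed class with finitely many excluded minors (Theorem \ref{thm:minors}). The case $c=0$ is Tutte's theorem on binary matroids \cite{Tutte}. Classes that are close to binary in other senses are studied in \cite{OT}.
\end{itemize}

The paper is organized as follows. Sections \ref{Sec:GIC} and \ref{Sec:Mat} review generalized index coding, matroids and the construction of \cite{TR}. Scalar codes are treated in Section \ref{Sec:Scalar}, and vector and non-linear codes in Section \ref{Sec:Vector}. The main result is proved in Section \ref{Sec:Main}. Section \ref{Sec:Minors} deals with excluded minors, and Section \ref{Sec:Conclusion} concludes the paper.

\textit{Notations:} A subset of a finite set $E$ is identified with its incidence vector in $\F_2^E$, so $S+T$ is the symmetric difference of $S$ and $T$. We write $e$ for $\{e\}$. For $A\subseteq E$, the subspace of all subsets of $A$ is denoted by $\F_2^A$. For $y=(y_e)_{e\in E}$ with $y_e\in\F_2^n$ and $S\subseteq E$, we put $y(S)=\sum_{e\in S}y_e$. Dimensions are over $\F_2$ unless another field is named, and entropy is measured in bits.

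\section{Generalized Index Coding}
\label{Sec:GIC}

We need the following special case of the model in \cite{TR}.

\begin{definition}
A \textit{generalized index coding problem} consists of finitely many messages, each taking values in $\F_2^n$, and finitely many receivers. A receiver is a pair $(w,\mathcal{H})$, where $w$ is the message it demands and the \textit{Has-set} $\mathcal{H}$ is a set of sums of messages. An \textit{index code} of length $l$ and dimension $n$ is a map $f$ from the message tuples to $\F_2^l$ such that, for every receiver, the value of $w$ is determined by the value of $f$ and the values of the sums in $\mathcal{H}$.
\end{definition}

The \textit{rate} of the code is $l/n$. The code is \textit{scalar} if $n=1$, and \textit{linear} if $f$ is $\F_2$-linear. The \textit{optimal rate} of the problem is the infimum of $l/n$ over all codes of all dimensions. Since the additive group of $\F_{2^a}$ is $\F_2^a$, this infimum covers the codes over every finite field of characteristic two.

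\section{Matroids and Discrete Polymatroids}
\label{Sec:Mat}

\subsection{Matroids}

We follow the terminology of \cite{Ox}. Throughout, $\M$ is a matroid on a ground set $E$ with $m$ elements. It has rank function $r$, closure operator $\cl$, rank $k$ and dual $\M^*$. The \textit{nullity} of $A\subseteq E$ is $\nu(A)=|A|-r(A)$, and $\nu=m-k$. If $B$ is a basis and $e\notin B$, then $C(e,B)$ is the unique circuit in $B\cup e$.

\begin{definition}
For $A\subseteq E$, let $\Z(A)$ be the subspace of $\F_2^A$ spanned by the circuits contained in $A$. The \textit{defect} of $A$ is
\begin{equation}
\label{eq:defect}
\begin{split}
d(A)&=\dim\Z(A)-\nu(A)\\
&=r(A)-\dim\big(\F_2^A/\Z(A)\big).
\end{split}
\end{equation}
We write $\Z=\Z(E)$, $\gamma=\dim\Z$ and $d=d(\M)=\gamma-\nu$.
\end{definition}

For a fixed basis $B$, the $\nu$ circuits $C(e,B)$ are linearly independent, so $d\geq 0$. It is classical that they span $\Z$ if and only if $\M$ is binary \cite[Ch.~9]{Ox}. Thus $d=0$ exactly for binary matroids.

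We also use the standard description of sets of nullity two (see, e.g., \cite{Lov}). Let $\nu(A)=2$ and let $D$ be the union of the circuits in $A$. The dual of $\M|D$ is a loopless matroid of rank two. Let $T_0,T_1,\ldots,T_u$ be its parallel classes, where $u\geq1$. They partition $D$, and the circuits in $A$ are exactly the sets $C_i=D\setminus T_i$. Since $T_1,\ldots,T_u$ partition $C_0$, we have
\begin{equation}
\label{eq:double}
C_1+\cdots+C_u=
\begin{cases}
C_0 & \text{if $u$ is even,}\\
T_0 & \text{if $u$ is odd.}
\end{cases}
\end{equation}

\begin{definition}[\cite{TR}]
The problem $\IM$ has messages $x_1,\ldots,x_k$ and $y_e$, $e\in E$. Its receivers are of three types:
\begin{itemize}
\item $R_1$: $(x_i,\{y_e:e\in B\})$ for every basis $B$ and every $i$;
\item $R_2$: $(y_e,\{y(C+e)\})$ for every circuit $C$ and $e\in C$;
\item $R_3$: $(y_e,\{x_1,\ldots,x_k\})$ for every $e\in E$.
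\end{itemize}
\end{definition}

We denote the optimal rate of $\IM$ by $\beta(\M)$. The receivers in $R_3$ force $\beta(\M)\geq m$, and a code of rate $m$ is called \textit{perfect}. We call $\delta(\M)=\beta(\M)-m$ the \textit{excess} of $\M$.

\subsection{Discrete Polymatroids}
\label{Sec:DPM}

A problem $\mathcal{I}_{\mathbb{D}}$ is also constructed in \cite{TR} from a discrete polymatroid $\mathbb{D}$ with rank function $\rho$. Each element $i$ is replaced by a set $\zeta_i$ of $\rho(\{i\})$ messages. Call $(|S\cap\zeta_i|)_i$ the \textit{type} of a set $S$ of these messages. The receivers are as above, with bases replaced by the sets whose type is a basis vector of $\mathbb{D}$, and circuits by the sets whose type is a minimal excluded vector.

These sets are exactly the bases and the circuits of the \textit{natural matroid} of $\mathbb{D}$ \cite[Secs.~3 and 4]{BCF}. Hence $\mathcal{I}_{\mathbb{D}}$ is the problem $\IM$ of the natural matroid, and all the results below apply to it.

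\section{Scalar Codes and the Span of the Circuits}
\label{Sec:Scalar}

In this section we find the length of the shortest scalar code. All the codes in this paper are obtained from the following lemma.

\begin{lemma}
\label{lem:kernel}
Let $K$ be a subspace of $(\F_2^n)^E$. Suppose that for all $y\in K$, all circuits $C$ and all $e\in C$,
\begin{equation}
\label{eq:kernel}
y(C+e)=0 \ \Longrightarrow\ y_e=0.
\end{equation}
Then $\IM$ has a linear code of dimension $n$ and length $(m+k)n-\dim K$.
\end{lemma}

\begin{IEEEproof}
If $y\in K$ vanishes on a basis $B$, then (\ref{eq:kernel}) applied to the circuits $C(e,B)$ gives $y=0$. Hence $\dim K\leq kn$, and there is an injective linear map $\phi:K\to(\F_2^n)^k$. Let $f$ be a surjective linear map on the tuples $(x,y)$ with kernel $\{(\phi(y),y):y\in K\}$. A receiver can decode if its demand vanishes on every kernel vector on which its Has-set vanishes. This holds for $R_1$ by the first sentence of the proof, for $R_2$ by (\ref{eq:kernel}), and for $R_3$ because $\phi$ is injective.
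\end{IEEEproof}

\begin{theorem}
\label{thm:scalar}
The shortest scalar code over $\F_2$ for $\IM$ has length $k+\gamma=m+d$. This length is achieved by a linear code.
\end{theorem}

\begin{IEEEproof}
The space $K=\Z^\perp$ satisfies (\ref{eq:kernel}) and has dimension $m-\gamma$. Lemma \ref{lem:kernel} gives a linear code of length $k+\gamma$.

Conversely, take any scalar code, and let $(x,y)$ be the difference of two message tuples with the same codeword. Suppose that $y(C)=1$ for a circuit $C$. Then $y_e=1$ for some $e\in C$, and so $y(C+e)=0$. The corresponding receiver in $R_2$ cannot decode. Therefore $y\in\Z^\perp$. Moreover, $y=0$ implies $x=0$, because of the receivers in $R_1$. So at most $2^{m-\gamma}$ of the $2^{m+k}$ tuples share a codeword, and the length is at least $k+\gamma$.
\end{IEEEproof}

The case $d=0$ of Theorem \ref{thm:scalar} gives \cite[Theorem 3]{TR}.

\begin{example}
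\label{Eg:U24}
The four circuits of the uniform matroid $U_{2,4}$ are linearly independent, so $\gamma=4$ and $d=2$. It is shown in \cite[Example 6]{TR} that there is no scalar linear code of length four. By Theorem \ref{thm:scalar}, no scalar code does better than sending all six messages.
\end{example}

\section{Vector and Non-Linear Codes}
\label{Sec:Vector}

In this section we bound the rate of arbitrary codes. The method of combining submodularity of entropy with a decoding closure is that of \cite{BKL}. As in \cite{YJ}, we apply it to spaces of linear combinations of the messages.

\begin{definition}
A subspace $V$ of $\F_2^E$ is \textit{closed} if $C+e\in V$ implies $e\in V$, for every circuit $C$ and every $e\in C$. For a family $\cS$ of vectors in $\F_2^E$, the smallest closed subspace containing $\cS$ is denoted by $\overline{\cS}$.
\end{definition}

A closed subspace that contains $C+e$ contains both $e$ and $C$. A closed subspace that contains $\F_2^A$ contains $\F_2^{\cl(A)}$.

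Fix a code $f$ for $\IM$ of length $l$ and dimension $n$, and let the messages be independent and uniform. Define
\[
\varepsilon=\frac{l}{n}-m,\qquad
h(\cS)=\frac1n H\big((y(S))_{S\in\cS}\,\big|\,f(x,y)\big).
\]
This notation is kept throughout Sections \ref{Sec:Vector} and \ref{Sec:Main}.

\begin{lemma}
\label{lem:h}
The function $h$ has the following properties.
\begin{itemize}
\item[(H1)] It is monotone and submodular, and $0\leq h(\cS)\leq|\cS|$.
\item[(H2)] $h(\overline{\cS})=h(\cS)$.
\item[(H3)] $h(V')\leq h(V)+\dim(V'/V)$ for subspaces $V\subseteq V'$.
\item[(H4)] $h(\F_2^A)\geq r(A)-\varepsilon$ for all $A\subseteq E$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(H1) lists standard properties of entropy. The space $\overline{\cS}$ is obtained from $\cS$ by repeatedly adding linear combinations, and adding $e$ when $C+e$ is present. Neither step changes $h$, the second because of the receivers in $R_2$. This proves (H2). Property (H3) follows from (H1) and (H2).

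The receivers in $R_1$ show that $x$ is a function of $y$ and $f$. Hence
\[
(m+k)n=H(f)+H(y\mid f)\leq l+n\,h(\F_2^E),
\]
which is (H4) for $A=E$. Any $A$ becomes spanning when $k-r(A)$ suitable elements are added. So $h(\F_2^E)\leq h(\F_2^A)+k-r(A)$ by (H1) and (H2), and (H4) follows.
\end{IEEEproof}

We often use (H4) in the form
\begin{equation}
\label{eq:rate}
l/n\geq m+k-h(\F_2^E).
\end{equation}

\begin{theorem}
\label{thm:half}
For every matroid $\M$,
\[
k+\gamma/2\ \leq\ \beta(\M)\ \leq\ k+\gamma .
\]
The upper bound is attained if either
\begin{itemize}
\item[(a)] every element lies in a cocircuit of size two, or
\item[(b)] every circuit has at least $2\gamma$ elements.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Theorem \ref{thm:scalar}. For the lower bound, start with $\cS=\emptyset$. Suppose that a circuit $C$ lies outside $\overline{\cS}$. Then some $e\in C$ lies outside $\overline{\cS}$, and so does $C+e$, since $\overline{\cS}$ is closed. Thus $C$ and $e$ are linearly independent modulo $\overline{\cS}$. Adding the single vector $C+e$ to $\cS$ therefore raises $\dim\overline{\cS}$ by at least two. Repeat this until $V=\overline{\cS}$ contains $\Z$. Then $h(V)\leq|\cS|\leq\frac12\dim V$, and (H3) gives
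\[
h(\F_2^E)\leq m-\tfrac12\dim V\leq m-\gamma/2 .
\]
The lower bound follows from (\ref{eq:rate}).

Now let $C_1,\ldots,C_\gamma$ be circuits forming a basis of $\Z$. Suppose that there are elements $e_i\in C_i$ which are linearly independent modulo $\Z$. The closure of the $\gamma$ vectors $C_i+e_i$ then has dimension at least $2\gamma$. So $h(\F_2^E)\leq\gamma+(m-2\gamma)$, and $l/n\geq k+\gamma$. It remains to find such elements.

In case (b), choose $e_i\in C_i$ outside the span of $\Z$ and $e_1,\ldots,e_{i-1}$. This is possible because that span has dimension less than $2\gamma\leq|C_i|$.

In case (a), every series class has at least two elements, and every member of $\Z$ is a union of series classes. Choose one representative from each class. No non-empty set of representatives lies in $\Z$, so the representatives are linearly independent modulo $\Z$. The incidence matrix of $C_1,\ldots,C_\gamma$ against the representatives has rank $\gamma$. A non-zero term in the expansion of a non-zero $\gamma\times\gamma$ minor gives distinct representatives $e_i\in C_i$.
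\end{IEEEproof}

Since $\gamma\leq m\leq\beta(\M)$, Theorem \ref{thm:half} shows that the best scalar linear code has length at most $\frac32\beta(\M)$. Vector codes can be strictly better than scalar codes, as the next construction shows.

\begin{lemma}
\label{lem:vector}
Let $\M$ be representable over $L=\F_{2^a}$, with $\nu\geq1$ and no coloops. Then $\IM$ has a linear code of rate $m+k-k/\nu$.
\end{lemma}

\begin{IEEEproof}
Represent $\M^*$ by vectors $g_e\in L^\nu$. They are non-zero and span $L^\nu$. Identify $L^\nu$ with $\F_2^n$, where $n=a\nu$, and let
\[
K=\Big\{(c_eg_e)_{e\in E}: c_e\in L,\ \sum_{e\in E}c_eg_e=0\Big\}.
\]
This space has dimension $k$ over $L$, so $\dim K=nk/\nu$. Let $C$ be a circuit and $e\in C$. If $y\in K$ and $y(C+e)=0$, then $c_eg_e=\sum_{e'\notin C}c_{e'}g_{e'}$. The set $E\setminus C$ is a hyperplane of $\M^*$ that does not contain $e$. Hence $c_e=0$, and Lemma \ref{lem:kernel} applies.
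\end{IEEEproof}

\begin{theorem}
\label{thm:uniform}
For $1\leq k<m$,
\[
\beta(U_{k,m})=m+k-\max\Big\{1,\frac{k}{m-k}\Big\},
\]
and this rate is achieved by a linear code.
\end{theorem}

\begin{IEEEproof}
Let $t=\min\{k,\nu\}$. A set $A$ of size $t$ is disjoint from some basis $B$, and $B\cup e$ is a circuit for every $e\in A$. So the closure of the single vector $B$ contains $\F_2^A$, and $h(\F_2^A)\leq1$. Now arrange a basis $B_0$ in a cycle. The $k$ cyclic intervals of length $t$ cover each element $t$ times. Shearer's inequality \cite{CGFS} gives $t\,h(\F_2^{B_0})\leq k$. By (H2), $h(\F_2^E)\leq k/t$, and (\ref{eq:rate}) gives the lower bound.

Uniform matroids are representable over all large fields, so the rate $m+k-k/\nu$ is achieved by Lemma \ref{lem:vector}. For the rate $m+k-1$, let $(\lambda_e)_{e\in E}$ be a basis of $\F_{2^m}$ over $\F_2$, and take $K=\{(c\lambda_e)_{e\in E}:c\in\F_{2^m}\}$ with $n=m$. No non-empty sum of the $\lambda_e$ vanishes, so (\ref{eq:kernel}) holds.
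\end{IEEEproof}

The problem of Example \ref{Eg:U24} thus has optimal rate five. More generally, for even $k$ the matroid $U_{k,k+2}$ has $\gamma=k+2$ and $\beta=k+\gamma/2+1$. So the coefficient $1/2$ in Theorem \ref{thm:half} cannot be increased. These matroids have $d=k$ and $\delta=d/2$.

\begin{example}
\label{Eg:DPM}
In \cite[Example 4]{TR} a binary representable discrete polymatroid is given whose problem has no perfect binary scalar linear code. We find its optimal rate. The natural matroid has rank three, ground set $\{a,b,c,v,w\}$, and circuits $\{a,b,c\}$, $C_1=\{v,w,b,c\}$, $C_2=\{v,w,a,c\}$ and $C_3=\{v,w,a,b\}$. Here $m=5$ and $\gamma=4$, so the shortest scalar code has length seven.

The closure of the vector $v+w+a$ contains $b$ and $c$, hence $a$, hence $\Z$. So $h(\Z)\leq1$. The closure of $\{C_1,C_2\}$ contains $a+b$, hence $c$, hence $v+w+a$. So $h(\Z)\leq h(\{C_1\})+h(\{C_2\})$. Since $\Z$ and $v$ span $\F_2^E$, submodularity gives, for $i=1,2$,
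\[
h(\F_2^E)+h(\{C_i\})\leq h(\Z)+h(\{C_i,v\})\leq h(\Z)+1 .
\]
Adding these two inequalities gives $2h(\F_2^E)\leq h(\Z)+2\leq3$. By (\ref{eq:rate}), every code has rate at least $13/2$. The dual matroid has rank two and four parallel classes, so it is representable over $\F_4$. Lemma \ref{lem:vector} now shows that the optimal rate is exactly $13/2$.
\end{example}

\begin{example}
\label{Eg:Hamming}
Let $\M$ be the matroid of a generator matrix of the $q$-ary Hamming code with $t\geq2$ parity checks. Then $m=(q^t-1)/(q-1)$ and $\nu=t$. The circuits are the complements of the hyperplanes of $PG(t-1,q)$, and each has $q^{t-1}$ elements. For $q=2$ the excess is zero, as in \cite[Example 7]{TR}.

For $q=3$, the $m$ circuits have odd size, and any two of them meet in $2\cdot3^{t-2}$ elements. They are therefore linearly independent, and $\gamma=m$. Theorem \ref{thm:half} gives $\delta(\M)\geq m/2-t$.

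For $q=4$, the incidence vectors of the circuits are the functions $z\mapsto\lambda(z)^3$, where $\lambda$ is a non-zero linear form on $\F_4^t$. These are the Hermitian forms of rank one. They span the space of all Hermitian forms, so $\gamma=t^2$. For $t\geq4$ we have $4^{t-1}\geq2t^2$, and Theorem \ref{thm:half}(b) gives $\delta(\M)=t^2-t$. The excess is thus of order $m$ for ternary Hamming codes, but only of order $\log^2m$ for quaternary ones.
\end{example}

\section{Nearly Perfect Codes}
\label{Sec:Main}

In terms of the excess, the lower bound of Theorem \ref{thm:half} reads $\delta(\M)\geq(d-\nu)/2$. It says nothing when $\nu\geq d$. In this section we prove a lower bound that depends on the defect alone.

\begin{theorem}
\label{thm:main}
For every non-binary matroid $\M$,
\[
\max\Big\{1,\ \frac{\sqrt d}{13},\ \frac{d^2}{8\nu+9d}\Big\}\ \leq\ \delta(\M)\ \leq\ d .
\]
Moreover, for every matroid $\M$, if $\IM$ has a code of rate $m+c$, then it has a scalar linear code over $\F_2$ of length at most $m+157c^2$.
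\end{theorem}

The proof has two parts. Lemma \ref{lem:sparse} bounds the defect of a set in terms of $\varepsilon$ and the nullity of the set. Lemma \ref{lem:grow} is then used to find a set of small nullity that carries the whole defect of $\M$.

\begin{lemma}
\label{lem:sparse}
For every code for $\IM$ and every $A\subseteq E$,
\[
d(A)^2\leq\varepsilon\,\big(8\nu(A)+9d(A)\big).
\]
\end{lemma}

\begin{IEEEproof}
Removing from $A$ a loop, or one of two parallel elements, lowers both $\dim\Z(A)$ and $\nu(A)$ by one. So we may assume that $\M|A$ is simple. We may also assume that $d(A)>0$. All circuits and flats in this proof are those of $\M|A$. By (H3), (H4) and (\ref{eq:defect}),
\begin{equation}
\label{eq:hZ}
h(\Z(A))\geq d(A)-\varepsilon .
\end{equation}

\textit{Choosing circuits in rounds.} In round $j=1,2,\ldots$ choose a maximal list of triples $(C_i,e_i,e_i')$, $1\leq i\leq n_j$, with the following properties:
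\begin{itemize}
\item $C_i$ is a circuit outside the linear span of all the circuits chosen before it, in this round or an earlier one;
\item $e_i,e_i'\in C_i$, and the $2n_j$ elements chosen in this round are distinct and form an independent set.
\end{itemize}
The list may be empty. Let $V_j$ be the span of the circuits chosen in the first $j$ rounds, with $V_0=\{0\}$. Then
\begin{equation}
\label{eq:count}
\sum_{j\geq1}n_j\leq\dim\Z(A)=\nu(A)+d(A).
\end{equation}

Let $\mathcal{W}$ be the family of circuits chosen in round $j$. The family $\mathcal{W}\cup\{e_1,\ldots,e_{n_j}\}$ lies in the closure of the $n_j$ vectors $C_i+e_i$, so its value under $h$ is at most $n_j$. The same holds with $e_i'$ in place of $e_i$. By (H4), the union of these two families has value at least $2n_j-\varepsilon$. Submodularity gives $h(\mathcal{W})\leq\varepsilon$. Summing over the rounds, we get
\begin{equation}
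\label{eq:Vj}
h(V_j)\leq j\varepsilon .
\end{equation}

\textit{The remaining circuits.} We claim that for every $j\geq1$,
\begin{equation}
\label{eq:claim}
h(\Z(A))\leq(j-1)\varepsilon+4n_j .
\end{equation}
Let $F$ be the flat spanned by the $2n_j$ elements of round $j$. By the maximality of the list, every circuit $C$ satisfies
\begin{equation}
\label{eq:max}
r(F\cup C)\geq r(F)+2\ \Longrightarrow\ C\in V_j .
\end{equation}
The set $A\setminus F$ is partitioned into the parallel classes of $(\M|A)/F$. Call a two-element subset of one class a \textit{pair}. For each pair $P$ there is a circuit $C_P$ with $C_P\setminus F=P$. It meets $F$, because $\M|A$ is simple. Assign $P$ to a connected component of $\M|F$ that $C_P$ meets. For each component $Q$ to which some pair is assigned, fix one such pair $P_Q$ and an element $a_Q\in P_Q$. Since $\M|F$ has no loops, it has at most $r(F)=2n_j$ components.

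Let $U$ be the smallest closed subspace that contains $V_{j-1}$, the $2n_j$ vectors $C_i+e_i$ and $C_i+e_i'$ of round $j$, and the elements $a_Q$. By (\ref{eq:Vj}),
\[
h(U)\leq(j-1)\varepsilon+4n_j .
\]
The space $U$ contains $V_j$, every element of $F$, and every element in the class of each $a_Q$. To prove (\ref{eq:claim}) it suffices to show that $U$ contains every circuit.

First we show that $U$ contains every pair $P$. Let $P$ be assigned to $Q$. If $P$ and $P_Q$ lie in the same class, there is nothing to prove. Suppose that they do not. The sets $C_P$, $Q$ and $C_{P_Q}$ lie in a single component of $\M|(F\cup P\cup P_Q)$. So this restriction has a circuit $C$ meeting both $P$ and $P_Q$. No element of $P$ is spanned by $F\cup P_Q$, so $C$ cannot contain exactly one element of $P$. Likewise it cannot contain exactly one element of $P_Q$. Hence $C\setminus F=P\cup P_Q$, and $C\in V_j$ by (\ref{eq:max}). It follows that
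\[
P=C+(C\cap F)+P_Q\in U .
\]

Now let $C$ be a circuit not in $V_j$. By (\ref{eq:max}), the set $C\setminus F$ is empty or lies in one class. If $|C\setminus F|$ is even, then $C$ is a sum of pairs and elements of $F$, so $C\in U$. If $|C\setminus F|$ is odd, take $e\in C\setminus F$. Then $C+e\in U$ for the same reason, and $C\in U$ because $U$ is closed. This proves (\ref{eq:claim}).

\textit{Counting.} By (\ref{eq:hZ}) and (\ref{eq:claim}), $4n_j\geq d(A)-j\varepsilon$ for all $j\geq1$. Since $n_j=0$ for large $j$, we have $\varepsilon>0$. The function $g(t)=\max\{0,d(A)-t\varepsilon\}$ is convex, so the trapezoid rule gives
\[
\sum_{j\geq1}g(j)\geq\int_0^\infty g(t)\,dt-\frac{g(0)}2=\frac{d(A)^2}{2\varepsilon}-\frac{d(A)}2 .
\]
By (\ref{eq:count}), the left side is at most $4\nu(A)+4d(A)$. The lemma follows.
\end{IEEEproof}

The next lemma concerns matroids alone. It says that if many elements must be added to a spanning set before its defect grows, then some other set has a defect that is large and almost equal to its nullity or larger.

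\begin{lemma}
\label{lem:grow}
Let $A$ be a spanning set of $\M$ with $d(A)<d$. Then there is a non-empty set $J\subseteq E\setminus A$ such that
\begin{itemize}
\item[(i)] $d(A\cup J)>d(A)$, and
\item[(ii)] for each integer $s$ with $0\leq s<|J|$, there is a set $A_s\subseteq E$ with $\nu(A_s)=s+1$ and $d(A_s)\geq s$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Fix a basis $B\subseteq A$. Let $\Z_0$ be the span of $\Z(A)$ and the circuits $C(e,B)$ for $e\notin A$. Then $\dim\Z_0=\nu+d(A)<\gamma$. Among the circuits outside $\Z_0$, choose $C$ so that $J=C\setminus A$ has the least size. The set $J$ is non-empty, since $C\notin\Z(A)$.

The space $\Z(A)$ and the circuits $C(e,B)$ for $e\in J$ span a subspace of $\Z_0$ of dimension $\dim\Z(A)+|J|$. The space $\Z(A\cup J)$ contains this subspace and also contains $C$. Since $\nu(A\cup J)=\nu(A)+|J|$, part (i) follows.

For (ii), fix $e_0\in J$. Using elements of $A$, extend the independent set $C\setminus e_0$ to a basis $I\cup(J\setminus e_0)$, where $I\subseteq A$. Then $C\subseteq I\cup J$. Next extend $I$ to a basis $I\cup B'$ with $B'\subseteq A\setminus I$. Note that $|B'|=|J|-1$. We claim that
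\begin{equation}
\label{eq:b}
b\in\Z(I\cup J\cup b)+\F_2^I\quad\text{for every }b\in B'.
\end{equation}

The set $I\cup J\cup b$ has nullity two. Let $T_0,\ldots,T_u$ and $C_0,\ldots,C_u$ be as in Section \ref{Sec:Mat}, numbered so that $C_0=C$. Since $I\cup J$ spans $b$, the element $b$ lies in one of these circuits. As $b\notin C$ and $J\subseteq C$, we have $b\in T_0\subseteq I\cup b$. There are two cases.

Suppose that $T_i\cap J=\emptyset$ for some $i\geq1$. Then $T_i\subseteq I$. The vector $C_0+C_i=T_0\cup T_i$ consists of $b$ and elements of $I$, which gives (\ref{eq:b}).

Suppose instead that each of $T_1,\ldots,T_u$ meets $J$. For $i\geq1$, the set $C_i\setminus A=J\setminus T_i$ is smaller than $J$, so $C_i\in\Z_0$ by the choice of $C$. Since $C\notin\Z_0$, the sum $C_1+\cdots+C_u$ is not $C$. By (\ref{eq:double}) it is $T_0$, and (\ref{eq:b}) follows again.

Now choose $B_s\subseteq B'$ with $|B_s|=s$, and put $A_s=I\cup J\cup B_s$. This set is spanning and has nullity $s+1$. Extend $I\cup B_s$ to a basis $B''\subseteq A_s$. The circuits $C(e,B'')$ show that the elements of $B''$ span $\F_2^{A_s}/\Z(A_s)$. By (\ref{eq:b}), the elements of $B''\setminus B_s$ already span it. So this quotient has dimension at most $k-s$, and $d(A_s)\geq s$ by (\ref{eq:defect}).
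\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:scalar} gives $\delta(\M)\leq d$. It also gives the last assertion when $\M$ is binary. Let $\M$ be non-binary, and fix a code of rate $m+\varepsilon$. Lemma \ref{lem:sparse} with $A=E$ gives $\varepsilon\geq d^2/(8\nu+9d)$.

A non-binary matroid has a $U_{2,4}$ minor \cite{Tutte}. So there are an independent set $I$ of size $k-2$ and elements $e_1,\ldots,e_4$ on which $\M/I$ restricts to $U_{2,4}$. For $i=3,4$, some circuit $C$ of $\M$ has $C\setminus I=\{e_1,e_2,e_i\}$. Hence a closed subspace that contains $e_1+e_2$ and the elements of $I$ also contains $e_3$ and $e_4$. Since $I\cup\{e_3,e_4\}$ is a basis, such a subspace is all of $\F_2^E$. Thus $h(\F_2^E)\leq k-1$, and $\varepsilon\geq1$ by (H4).

Let $J$ be any set given by Lemma \ref{lem:grow}, and put $s=|J|-1$. Apply Lemma \ref{lem:sparse} to $A_s$. The function $t\mapsto t^2/(8(s+1)+9t)$ is increasing for $t\geq0$, so
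\[
s^2\leq\varepsilon(17s+8).
\]
If $s>17\varepsilon$, this gives $s-17\varepsilon\leq8\varepsilon/s<1/2$. In all cases, therefore, $|J|\leq17\varepsilon+3/2$.

Start with a basis $A$, which has nullity zero and defect zero. As long as $d(A)<d$, replace $A$ by $A\cup J$ using Lemma \ref{lem:grow}. After at most $d$ steps we reach a set $A$ with
\[
d(A)\geq d,\qquad \nu(A)\leq(17\varepsilon+3/2)\,d .
\]
Applying Lemma \ref{lem:sparse} to this set and dividing by $d(A)$, we get
\[
d\leq d(A)\leq\varepsilon\Big(\frac{8\nu(A)}{d(A)}+9\Big)\leq136\varepsilon^2+21\varepsilon\leq157\varepsilon^2 .
\]
Hence $\varepsilon\geq\sqrt d/13$. By Theorem \ref{thm:scalar}, there is a scalar linear code of length $m+d\leq m+157\varepsilon^2$.
\end{IEEEproof}

Theorem \ref{thm:main} shows that a family of matroids has bounded excess if and only if it has bounded defect. The upper bound is attained for every value of the defect that occurs. Indeed, replacing each element by two elements in series changes neither $\gamma$ nor $\nu$, and Theorem \ref{thm:half}(a) then applies once the coloops are removed.

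For a discrete polymatroid $\mathbb{D}$, it follows that $\mathcal{I}_{\mathbb{D}}$ has a perfect code of some dimension, linear or not, if and only if the natural matroid of $\mathbb{D}$ is binary. This condition is stronger than binary representability of $\mathbb{D}$, which explains why the converse of \cite[Theorem 2]{TR} fails. The polymatroids that satisfy it and have elements of rank at most two are characterized in \cite{BL}.

The next example shows that Theorem \ref{thm:main} depends on the side information being coded.

\begin{example}
\label{Eg:Uncoded}
In the problem of \cite{ESG}, a receiver in $R_2$ knows each of the other messages on its circuit. Take $\M=U_{k,3k}$. It is representable over an extension of $\F_2$, so that problem has a perfect linear code \cite{ESG}.

Consider a scalar code over $\F_2$ and two distinct message tuples with the same codeword. Because of $R_1$ and $R_3$, their $y$-parts do not agree on any basis. So they are at Hamming distance at least $2k+1$. The pairwise distances of three binary words of length $3k$ sum to at most $6k$. Hence at most two tuples share a codeword. Every scalar code therefore has length at least $m+k-1$, although the optimal rate is $m$.
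\end{example}

\section{Excluded Minors for Bounded Defect}
\label{Sec:Minors}

In this section we show that the existence of a scalar code of length $m+c$ is decided by minors of bounded size. We use the following theorem of Kung \cite{Kung}. For an integer $\ell\geq2$, a simple matroid of rank $t$ with no $U_{2,\ell+2}$ minor has at most $(\ell^t-1)/(\ell-1)$ elements.

\begin{theorem}
\label{thm:minors}
Let $c\geq0$ be an integer. The matroids $\M$ for which $\IM$ has a scalar code over $\F_2$ of length at most $m+c$ form a minor-closed class. Every excluded minor of this class has at most
\[
\frac{(c+3)^{(c+1)(c+2)}-1}{c+2}
\]
elements.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:scalar}, the class consists of the matroids with $d\leq c$. Deleting a coloop changes neither $\gamma$ nor $\nu$. Deleting any other element lowers $\nu$ by one and $\gamma$ by at least one. Contracting a loop is the same as deleting it. Contracting any other element $e$ preserves $\nu$. It does not raise $\gamma$, because each circuit of $\M/e$ has the form $C\setminus e$ for a circuit $C$ of $\M$. So the class is minor-closed.

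Next we show that $d(\M/e)=d(\M)$ whenever $e\notin\Z$. In that case $e$ is not a loop, and the linear map $S\mapsto S\setminus e$ is injective on $\Z$. It suffices to show that this map sends each circuit $C$ to a sum of circuits of $\M/e$. The set $C\setminus e$ is itself a circuit of $\M/e$ unless $e\in\cl(C)\setminus C$. In the remaining case, $C\cup e$ has nullity two, with $C_0=C$ and $T_0=\{e\}$. Since $e\notin\Z$, equation (\ref{eq:double}) gives $C=C_1+\cdots+C_u$. Each of $C_1,\ldots,C_u$ contains $e$, and so is sent to a circuit of $\M/e$.

Let $\M$ be an excluded minor. By the previous paragraph, $\Z=\F_2^E$. A cocircuit of size one or two would meet every member of $\Z$ in an even number of elements. So there is no such cocircuit, and $\M^*$ is a simple matroid of rank $\nu$.

Start with a basis $A$ and apply Lemma \ref{lem:grow} as long as $d(A)\leq c$. This stops after at most $c+1$ steps, and then $A=E$ by the minimality of $\M$. Each set $J$ used has at most $c+2$ elements. Otherwise $A_{c+1}$ would have defect greater than $c$, and it would be a proper subset of $E$ because $A_{c+2}$ has larger nullity. Hence $\nu\leq(c+1)(c+2)$.

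The circuits of $U_{c+2,c+4}$ span all sets of even size, so this matroid has defect at least $c+1$. It is a proper minor of $U_{c+3,c+5}$, which therefore is not a minor of $\M$. Equivalently, $\M^*$ has no $U_{2,c+5}$ minor. Kung's theorem with $\ell=c+3$ completes the proof.
\end{IEEEproof}

For $c=0$ the bound is four, and the only non-binary matroid on at most four elements is $U_{2,4}$. This recovers Tutte's theorem.

\section{Conclusion}
\label{Sec:Conclusion}

In this work we studied the generalized index coding problem of \cite{TR} for matroids that need not be binary, with messages in $\F_2^n$. The rank over $\F_2$ of the circuit incidence matrix determines the shortest scalar code, and it determines $\beta(\M)-k$ within a factor of two. The excess over the perfect rate lies between $\sqrt d/13$ and $d$. So a nearly perfect code of any kind exists only when a nearly perfect scalar linear code does. For each fixed $c$, the existence of a scalar code of length $m+c$ is characterized by finitely many excluded minors.

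Two directions remain open. First, we have not determined the least excess that is possible for a given defect. We know of no matroid with $\delta(\M)<d/2$, and $U_{k,k+2}$ has $\delta=d/2$ for even $k$. By Lemma \ref{lem:sparse}, a lower bound linear in $d$ would follow if every matroid had a restriction of nullity $O(d)$ and defect $\Omega(d)$. Second, all our results are for characteristic two. Over a field of odd characteristic $p$, the corresponding question is how closely the rank over $\F_p$ of the circuit incidence matrix determines the optimal rate.

\begin{thebibliography}{19}

\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.

\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.

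\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Lexicographic products and the power of non-linear network coding,'' in \emph{Proc. IEEE FOCS}, 2011, arXiv:1108.2489.

\bibitem{DSS} M. Dai, K. W. Shum, and C. W. Sung, ``Data dissemination with side information and feedback,'' \emph{IEEE Trans. Wireless Commun.}, vol. 13, no. 9, 2014.

\bibitem{LDH} N. Lee, A. G. Dimakis, and R. W. Heath, Jr., ``Index coding with coded side-information,'' arXiv:1501.00077.

\bibitem{SJ} H. Sun and S. A. Jafar, ``On the capacity of computation broadcast,'' arXiv:1903.07597.

\bibitem{YJ} Y. Yao and S. A. Jafar, ``The capacity of 3 user linear computation broadcast,'' arXiv:2206.10049.

\bibitem{ESG} S. El Rouayheb, A. Sprintson, and C. Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 7, 2010.

\bibitem{MR} V. T. Muralidharan and B. S. Rajan, ``Linear network coding, linear index coding and representable discrete polymatroids,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.

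\bibitem{TR} A. Thomas and B. S. Rajan, ``Generalized index coding problem and discrete polymatroids,'' arXiv:1701.03559, 2017; journal version in \emph{Entropy}, vol. 22, no. 6, art. 646, 2020. Theorem and example numbers refer to the 2017 version.

\bibitem{Tutte} W. T. Tutte, ``A homotopy theorem for matroids, I, II,'' \emph{Trans. Amer. Math. Soc.}, vol. 88, 1958.

\bibitem{OT} J. Oxley and J. Taylor, ``On two classes of nearly binary matroids,'' arXiv:1205.0522.

\bibitem{Ox} J. Oxley, \emph{Matroid Theory}, 2nd ed. Oxford University Press, 2011.

\bibitem{Lov} L. Lov\'asz, ``Matroid matching and some applications,'' \emph{J. Combin. Theory Ser. B}, vol. 28, 1980.

\bibitem{BCF} J. E. Bonin, C. Chun, and T. Fife, ``The natural matroid of an integer polymatroid,'' arXiv:2209.03786.

\bibitem{CGFS} F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol. 43, 1986.

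\bibitem{BL} J. E. Bonin and K. Long, ``The excluded minors for three classes of 2-polymatroids having special types of natural matroids,'' arXiv:2209.03797.

\bibitem{Kung} J. P. S. Kung, ``Extremal matroid theory,'' in \emph{Graph Structure Theory}, Contemp. Math., vol. 147. Amer. Math. Soc., 1993.

\end{thebibliography}

\end{document}
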